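\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\title{The Exact Trade-off Between Hyperparameter Tuning\\ and Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ \cite{wang} prove that Adam finds an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-4})$ iterations, under a definition of complexity in which the hyperparameters are chosen \emph{after} the objective is fixed. The known $\Omega(\varepsilon^{-4})$ bound for general algorithms takes these choices in the opposite order, so it leaves open whether a tuned optimizer can be faster. We determine how much tuning can gain. Let an arbitrary first-order optimizer on $\R^d$ have $B$ bits of hyperparameters, selected with full knowledge of the problem, and let $N=\Delta L/\varepsilon^2$. Once $d$ is logarithmically large, the best possible iteration complexity is
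\[
\Theta\Big(\big(1+\sigma^2/\varepsilon^2\big)\,\min\big\{N,\;N^2\,4^{-B/d}\big\}\Big),
\]
for $B$ up to any fixed fraction of the $d\log_2N$ bits that essentially specify a solution. Thus tuning gains only a constant factor until it uses $\frac12\log_2N$ bits \emph{per coordinate}, and beyond that point it is optimal to spend every bit on the initial point. For optimizers that share Adam's sign symmetry we also allow unlimited tuning, and obtain the complexity $\tilde\Theta(\varepsilon^{-2}\min\{d,\varepsilon^{-2}\})$. The main tool is a random objective on which an algorithm with too few queries does essentially no better than a random warm start.
\end{abstract}

\section{Introduction}

Optimizers are tuned before they are compared. The learning rate and decay factors of Adam \cite{adam} are selected separately for each task, and schedules, layer-wise multipliers and learned update rules \cite{l2l} add many more adjustable quantities. A claim that one method cannot be beaten is therefore most useful if it applies to tuned competitors.

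Wang et al.\ \cite{wang} build tuning into their definition of iteration complexity. An adversary first fixes a smooth objective and a stochastic oracle, and the optimizer then receives the best hyperparameters for that problem. They prove an $\mathcal O(\varepsilon^{-4})$ upper bound for Adam and compare it with the lower bound of Arjevani et al.\ \cite{arjevani}.

The general lower bound of \cite{arjevani}, however, fixes the algorithm before drawing the objective. The order matters: a hyperparameter rich enough to name a stationary point makes the problem trivial, whereas an optimizer without hyperparameters needs $\varepsilon^{-4}$ queries. Practical optimizers lie between these extremes, which raises the following question.

\begin{center}
\emph{How much problem-specific tuning does it take to beat the $\varepsilon^{-4}$ rate,\\ and what is the best way to use it?}
\end{center}

We answer both parts, measuring the amount of tuning in bits.
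\begin{itemize}
\item We determine the optimal complexity of optimizers with $B$ bits of hyperparameters up to a constant factor, jointly in $B,d,\Delta,L,\sigma$ and $\varepsilon$ (Theorem~\ref{thm:bits}). The update rule is unrestricted.
\item In particular, the $\varepsilon^{-4}$ barrier persists up to $\log_2(1/\varepsilon)$ bits per coordinate. Each further bit per coordinate is worth a factor of four, which SGD already obtains by tuning its initial point.
\item For sign-symmetric optimizers, a class containing Adam, we allow the entire algorithm to depend on the problem and determine the complexity up to a logarithmic factor (Theorem~\ref{thm:sym}).
\end{itemize}

\textbf{Organization of this paper.} Section~\ref{sec:prelim} gives the setting and Section~\ref{sec:related} reviews existing lower bounds. Sections~\ref{sec:bits} and~\ref{sec:sym} present the two theorems, and Section~\ref{sec:lim} lists their limitations. Complete proofs are in the appendix.

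\section{Preliminary}\label{sec:prelim}

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants, and $\tilde\Theta$ hides logarithmic factors. We translate the initial point to $w_1=0$ and write
\[
N=\frac{\Delta L}{\varepsilon^2},\qquad S=1+\frac{\sigma^2}{\varepsilon^2}.
\]
We always assume $N\ge1$. SGD needs $\mathcal O(SN)$ iterations \cite{ghadimi}.

\textbf{Objective function and stochastic oracle.} An \emph{instance} is a pair $(f,O)$ satisfying the two assumptions of \cite{wang}.

\begin{assumption}
The function $f:\R^d\to[0,\infty)$ has an $L$-Lipschitz gradient, and $f(0)=\Delta$.
\end{assumption}

\begin{assumption}
For every $w$, $\E_zO(w,z)=\nabla f(w)$ and $\E_z\|O(w,z)-\nabla f(w)\|^2\le\sigma^2$.
\end{assumption}

\textbf{Algorithm.} A first-order algorithm chooses $w_{t+1}$ as a measurable function of its own random seed and of $g_1,\dots,g_t$, where $g_s=O(w_s,z_s)$ and the $z_s$ are i.i.d. An \emph{optimizer} is a family $A=(A(\theta))_{\theta\in\mathcal H}$ of such algorithms. It may depend on $(d,\Delta,L,\sigma,\varepsilon)$ at no cost. For example, Adam as stated in \cite{wang} has $\theta=(\eta,\beta_1,\beta_2)$ and the coordinate-wise updates
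\[
\boldsymbol\nu_t=\beta_2\boldsymbol\nu_{t-1}+(1-\beta_2)g_t^{2},\qquad
\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)g_t,\qquad
w_{t+1}=w_t-\eta\,\boldsymbol m_t/\sqrt{\boldsymbol\nu_t},
\]
with $\boldsymbol\nu_0>0$. Its last step returns to a uniformly random earlier iterate.

\textbf{Iteration complexity.} For an algorithm $A$, let $T_\varepsilon(A;f,O)$ be the least $T$ with $\E\|\nabla f(w_{T+1})\|\le\varepsilon$.

\begin{definition}\label{def}
The tuned complexity of an optimizer, and the complexity with $B$ bits of tuning, are
\[
\cC_\varepsilon(A)=\sup_{(f,O)}\ \inf_{\theta\in\mathcal H}\ T_\varepsilon(A(\theta);f,O),
\qquad
\cC^{B}_\varepsilon=\inf_{A:\ |\mathcal H|\le2^B}\cC_\varepsilon(A).
\]
\end{definition}

The first quantity is that of \cite[Definition 2]{wang}, except that we count queries rather than iterates. The search for $\theta$ is free.

\section{Related works: existing lower bounds do not cover general tuning}\label{sec:related}

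The benchmark is the following result. We state it for comparison and do not use it in our proofs.

\begin{proposition}[{\cite[Theorem 3]{arjevani}}]\label{prop}
If $\varepsilon\le c\sqrt{\Delta L}$, then in a dimension polynomial in $1/\varepsilon$ there is a distribution over instances on which every randomized algorithm needs $\Omega(\Delta L\sigma^2\varepsilon^{-4})$ queries to reach expected gradient norm $\varepsilon$.
\end{proposition}

Here the algorithm cannot depend on the sampled instance. In \cite{wang} the bound is restated with the infimum over all algorithms inside the supremum over instances. Read literally, that quantity is at most one query, because for each $f$ some algorithm jumps directly to an $\varepsilon$-stationary point. This does not affect the upper bound of \cite{wang}. It does show that a lower bound for tuned optimizers must limit either the amount of tuning or the form of the algorithm.

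One line of work limits the form of the algorithm. In dimension $\Theta(N)$, \cite[Theorem 1]{arjevani} gives a single instance, built on the chain of \cite{carmon}, that is hard for all zero-respecting methods. This covers Adam with $\boldsymbol m_0=0$ and arbitrary $\theta$, but not a tuned initial point or a method that perturbs unexplored coordinates. Other bounds concern particular update rules, such as SGD and its variants \cite{drori} or AdaGrad \cite{jiang}.

A second line lowers the dimension of the hard instance \cite{vavasis,bubeck,hollender}. With exact gradients, gradient descent is now known to be optimal for $d\ge7$ \cite{seven}, and up to logarithms for $d\ge6$ \cite{six}. These statements concern algorithms that receive no information about the instance in advance. To handle tuning we need a sharp bound on the \emph{probability} that a short run succeeds. Further connections are given in Appendix~\ref{app:related}.

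\section{Iteration complexity with $B$ bits of tuning}\label{sec:bits}

\begin{theorem}\label{thm:bits}
For every $\gamma\in(0,\frac12]$ there are $c_\gamma,N_\gamma>0$ such that the following holds. Let $N\ge N_\gamma$, $d\ge\log_2(SN)$ and $0\le B\le(1-\gamma)\,d\log_2N$, and put $M=\min\{N,\,N^24^{-B/d}\}$. Then
\[
c_\gamma\,SM\ \le\ \cC^B_\varepsilon\ \le\ C\,SM .
\]
The upper bound is attained by SGD with only its initial point tuned. The lower bound holds in a stronger form: for every optimizer with $|\mathcal H|\le2^B$ there is an instance on which
\begin{equation}\label{eq:strong}
\PP\Big(\min_{\theta\in\mathcal H}\ \min_{t\le c_\gamma SM+1}\big\|\nabla f\big(w_t^{A(\theta)}\big)\big\|\ge3\varepsilon\Big)\ge\frac12,
\end{equation}
where all runs use the same samples $z_1,z_2,\dots$. Finally, in every dimension, $\cC^B_\varepsilon\le1$ if $B\ge d\log_2(16N)$.
\end{theorem}

\subsection{Discussion on Theorem~\ref{thm:bits}}

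\textbf{Three regimes.} Take $\Delta=L=\sigma=1$, and let $b=B/d$ be the number of bits per coordinate.
\begin{center}
\begin{tabular}{ll}
\hline
Bits per coordinate & Optimal complexity\\
\hline
$b\le\log_2(1/\varepsilon)$ & $\Theta(\varepsilon^{-4})$\\
$\log_2(1/\varepsilon)\le b\le(2-2\gamma)\log_2(1/\varepsilon)$ & $\Theta(\varepsilon^{-6}4^{-b})$\\
$b\ge2\log_2(1/\varepsilon)+4$ & at most $1$\\
\hline
\end{tabular}
\end{center}
As $\varepsilon\to0$, tuning gives an unbounded speedup if and only if $b-\log_2(1/\varepsilon)\to\infty$.

\textbf{Consequences for Adam.} Adam with $\beta_1=0$ and $\beta_2=1$ is SGD, so it attains the first row. The nondegenerate choice of \cite[Theorem 2]{wang} has the same order in $\varepsilon$, with constants that grow with $d$. By Theorem~\ref{thm:bits}, no competitor improves this order with $\mathcal O(d)$ hyperparameters of fixed precision. These may be coordinate-wise learning rates, a schedule, the weights of a learned optimizer, or the text of a program. An improvement requires about half the bits needed to write down the answer.

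\textbf{Tuning in hindsight.} In \eqref{eq:strong} the hyperparameter may also depend on the realized noise. The bound therefore covers running all $2^B$ configurations on the same data stream and reporting the best iterate of the best run. The case $\sigma=0$ is included.

\subsection{Proof sketch of Theorem~\ref{thm:bits}}

For the upper bound, a suitable near-stationary point lies within distance $4\Delta/\varepsilon$ of the origin. With $B$ bits we locate it to within $\mathcal O(2^{-B/d}\Delta/\varepsilon)$ and start SGD there. For the lower bound, we build a random instance that a fixed algorithm with $c_\gamma SM$ queries solves with probability at most $(c\sqrt M/N)^{d-1}$, given typical noise. A union bound over $\theta$ then applies. Below we use units in which $L$ and $\varepsilon$ are constants.

\textbf{Challenge I: A deep valley is easy to follow.} We hide the solution at the end of a descending path of length about $N$. By smoothness, a valley of depth $a$ has width about $\sqrt a$ or more, which would let an algorithm take long steps along it.

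\textbf{Solution to Challenge I.} At every scale the valley opens into a wide room whose floor slopes backward. A shallower valley starts inside the room and leads to a hidden exit. The smallest valleys have bounded gradients, so the oracle can conceal them from all but an $\mathcal O(1/S)$ fraction of the queries.

\textbf{Challenge II: Lucky guesses are too likely.} An exit can be guessed with probability $2^{-\Theta(d)}$, far above our target. A tuned optimizer can afford about $\log N$ such guesses.

\textbf{Solution to Challenge II.} We put enough rooms in series that these guesses do not suffice, and bound the probability of each sequence of guesses. A slowly changing random drift spreads the rooms over distance of order $N$. Skipping many of them at once then has probability at most $(C/\sqrt N)^{d-1}$.

\textbf{Challenge III: A coarse location can be refined by queries.} An optimizer that lands in the last wide valley may locate its center cheaply, and so gain more bits than it was given.

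\textbf{Solution to Challenge III.} We nest a bounded number of such series. Each has its own rooms spread throughout the last room of the previous one. The probabilities of skipping the successive series telescope to order $(C_\gamma\sqrt D/N)^{d-1}$, where $D$ is the depth of the last series. We take $D$ to be a small multiple of $M$.

\section{Unlimited tuning of sign-symmetric optimizers}\label{sec:sym}

One real hyperparameter can encode a solution, so unlimited precision requires some restriction on the algorithm. For a diagonal matrix $U$ with entries $\pm1$, put $f_U(w)=f(Uw)$ and $O_U(w,z)=UO(Uw,z)$. An algorithm is \emph{sign-symmetric} if, for every instance and every $U$, its iterates on $(f_U,O_U)$ are distributed as $U$ times its iterates on $(f,O)$. Adam with $\boldsymbol m_0=0$ has this property, even with separate real hyperparameters for every step and coordinate. So does every orthogonally invariant method, with or without injected noise. Define
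\[
\cC^{\rm sym}_\varepsilon=\sup_{(f,O)}\ \inf_{A\ \text{sign-symmetric}}T_\varepsilon(A;f,O).
\]
This is the complexity of a family as defined in \cite{wang}, for the family of sign-symmetric algorithms.

\begin{theorem}\label{thm:sym}
In every dimension, $\cC^{\rm sym}_\varepsilon\le C\min\{SN,\ (S+N)d\}$. If $N$ and $d/\log(2dS)$ exceed an absolute constant, then
\[
\cC^{\rm sym}_\varepsilon\ge c\,S\min\{N,\ d/\log(2dS)\}.
\]
\end{theorem}

\textbf{Comparison with Adam's rate.} For fixed $\Delta,L,\sigma>0$, and in the range of the lower bound, the complexity is $\tilde\Theta(\varepsilon^{-2}\min\{d,\varepsilon^{-2}\})$. Under unlimited tuning, $\varepsilon^{-4}$ is therefore the best sign-symmetric rate exactly when $d\gtrsim\varepsilon^{-2}$, up to a logarithm. In fixed dimension a tuned sign-symmetric method needs only $\mathcal O(\varepsilon^{-2})$ queries.

\section{Limitations}\label{sec:lim}

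\textbf{Range and constants.} The lower bound in Theorem~\ref{thm:bits} requires $d\ge\log_2(SN)$. Its constants are not optimized and deteriorate as $\gamma\to0$, so it does not describe the final transition to a single query. We also do not determine the tuned complexity of Adam itself with exact real hyperparameters in fixed dimension.

\textbf{Worst-case nature.} The results concern gradient oracles and the hardest instances. They do not preclude large gains from tuning on structured problems. The algorithm behind Theorem~\ref{thm:sym} uses few queries but is not computationally efficient.

\appendix

\section{Other related works}\label{app:related}

Hiding a random descent path, with one coordinate serving as a clock, comes from lower bounds for local search \cite{aldous,szhang}. Smooth hidden paths appear in \cite{vavasis,bubeck}. Concealing the informative part of a gradient by Bernoulli noise is the device of \cite{arjevani}. Hyperparameter bits are a form of advice in query complexity \cite{yao}, and the union bound over advice strings is standard. Knowing an instance up to symmetry is close to the unlabeled certificates of \cite{gkn}. Our upper bounds use warm starts from a net \cite{vavasis}, Ekeland's principle \cite{ekeland}, and the Hellinger analysis of tempered posteriors \cite{tzhang}. The opposite question, how much is lost by \emph{not} tuning, is studied for convex problems in \cite{price}.

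\section{The hard instance and auxiliary lemmas}\label{app:hard}

Write $k=d-1$ and $x=(\tau,y)\in\R\times\R^k$. We call the coordinate $\tau$ \emph{time}. It is unrelated to the iteration counter.

\subsection{A tree of scales}

Fix $K=2^{12}$, an integer $m\ge1$, and numbers $D_1>\dots>D_m$ with
\begin{equation}\label{eq:D}
K^2\le D_{i-1}/D_i\le\sqrt{D_i}\qquad(2\le i\le m).
\end{equation}
Throughout, $D_1$ exceeds a threshold depending only on $m$. Put
\[
n=8K^2\lceil\log_2D_1\rceil,\qquad R_0=\frac{D_1}{20n},\qquad R_i=K\sqrt{D_i}\quad(1\le i\le m).
\]
By \eqref{eq:D}, $D_m\ge D_1^{(2/3)^{m-1}}$, so $n$ is eventually smaller than any fixed positive power of $D_m$. Also $R_{i-1}\le KD_i^{3/4}$ for $i\ge2$.

Each \emph{node} $v$ has a size $a_v$, a radius $r_v$, and $n_v$ ordered children. There are three kinds.
\begin{itemize}
\item A \emph{standard node of level $j\ge0$} has size $K^{8+2j}$ and radius $K^{6+j}$. For $j\ge1$ it has $K^2$ standard children of level $j-1$. For $j=0$ it has no children and is called a \emph{leaf}.
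\item A \emph{cell of stage $i$} is the largest standard node of size at most $D_i/(2n)$, with its own radius enlarged to $R_i$. Its size is at least $D_i/(2nK^2)$, so it has at least $D_i/(2nK^{10})$ leaves below it.
\item \emph{Stage $i$}, for $1\le i\le m$, has size $D_i$, radius $R_{i-1}$, and $n$ cells as its children.
\end{itemize}
For every node $v$, and every $u$ that is a child of $v$ or the stage following $v$, these definitions give
\begin{equation}\label{eq:scales}
K^2\sqrt{a_v}\le r_v\le a_v/3,\qquad r_u=K\sqrt{a_v},\qquad a_u\le a_v/K^2.
\end{equation}
In particular $r_u\le r_v/K$. We also have $R_i/R_{i-1}\le1/K$ for $1\le i\le m$, and $R_1/R_0\le R_0/D_1$.

Each node has a center $c_v\in\R^k$ and $n_v+1$ \emph{own points}
\[
q^v_s=c_v+\tfrac14r_v\,\xi^v_s\qquad(1\le s\le n_v+1).
\]
The first $n_v$ are the centers of its children, and the last is its \emph{exit}. Stage 1 has center $0$, and the center of stage $i+1$ is the exit of stage $i$. In stage 1 only, we add to $q^v_s$ the drift
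\[
\tfrac14R_0\sum_{j=1}^{\min\{s,n\}}\zeta_{\lceil8j/n\rceil}.
\]
Thus each of $\zeta_1,\dots,\zeta_8$ acts during one \emph{leg} of $n/8$ consecutive cells. All vectors $\xi,\zeta$ lie in the closed unit ball of $\R^k$. They will be chosen independently at random.

\subsection{The function}

Let $\psi(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\phi(u)=1-\psi(u-1)$. For $u\in[0,\frac12]$ we have $\psi(u)\le3u(1-u)=\psi'(u)/2$. By symmetry,
\begin{equation}\label{eq:phi}
|1-2\phi|\ge1-|\phi'|.
\end{equation}
A \emph{well} of depth $\mu\ge0$, center $c$ and radius $\rho$ is the function
\[
[\mu,c,\rho](y)=\mu\,\phi(\|y-c\|/\rho).
\]
Its \emph{floor} is $\{\|y-c\|\le\rho\}$, and by its \emph{support} we mean the open ball $\{\|y-c\|<2\rho\}$.

We describe a collection of wells that changes with time, in phases occupying half-open intervals. In a phase $[\tau_0,\tau_0+r)$ put $\lambda=\psi((\tau-\tau_0)/r)$. A quantity \emph{glides} from $X$ to $X'$ if it equals $(1-\lambda)X+\lambda X'$. At each time one well is the \emph{digger}, and its depth grows at rate $2$. All other parameters stay constant unless stated otherwise.

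The execution of a node $v$ starts with the digger $[a_v,c_v,\sqrt{a_v}]$. For each child $u$, in order, do the following.
\begin{enumerate}
\item \emph{Move} (duration $r_v$). The center of the digger glides to $c_u$.
\item \emph{Split} (duration $r_u$). The digger, of depth $\mu$, is divided into two coincident wells. One is a \emph{room} of depth $\mu_0=\mu-a_u+2r_u$, whose radius glides from $\sqrt{a_v}$ to $r_u$. The other is the new digger, of initial depth $a_u-2r_u$, whose radius glides from $\sqrt{a_v}$ to $\sqrt{a_u}$.
\item \emph{Execute $u$.} The room stays fixed. The digger ends at the exit $e$ of $u$, with radius $\sqrt{a_u}$.
\item \emph{Transfer} (duration $r_u$). The room is replaced by the pair $[(1-\lambda)\mu_0,c_u,r_u]$ and $[\lambda\mu_0,e,\sqrt{a_v}]$. The first is deleted when the phase ends.
\item \emph{Merge} (duration $r_u$). The radius of the digger glides to $\sqrt{a_v}$. It is then united with $[\mu_0,e,\sqrt{a_v}]$ into a single digger.
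\end{enumerate}
A last Move, of duration $r_v$, takes the digger to the exit of $v$. The execution of a leaf consists of this Move alone.

Starting at time $0$, execute stages $1,\dots,m$. Between consecutive stages $v$ and $u$, perform a Split whose room stays forever. Let $\tau_*$ be the time at which stage $m$ ends. Afterwards the growth rate of the digger decreases linearly from $2$ to $0$ in one unit of time, and nothing else changes. We call this last digger, for $\tau\ge\tau_*$, the \emph{target}.

Let $P(\tau,y)$ be the sum of the wells present at time $\tau\ge0$. Put $\beta(\tau)=\tau^2$ on $[-1,0]$ and $\beta(\tau)=-2\tau-1$ for $\tau\le-1$. Define
\[
F(\tau,y)=\tfrac1{10}\sqrt{1+\|y\|^2}+
\begin{cases}
\tau-P(\tau,y),&\tau\ge0,\\
\tau+\beta(\tau)-\big(D_1+2\tau+\beta(\tau)\big)\,\phi\big(\|y\|/\sqrt{D_1}\big),&\tau<0.
\end{cases}
\]
All durations, depths and radii are deterministic. Only the centers depend on the vectors $\xi,\zeta$.

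\begin{lemma}\label{lem:F}
There is an absolute constant $\ell\ge1$ such that, for every choice of the vectors, $\nabla F$ is $\ell$-Lipschitz, $F(0)-\inf F\le4D_1$, and $\|\nabla F\|\ge1/15$ outside the support of the target.
\end{lemma}

\begin{proof}
\emph{Durations.} We first show that executing $v$ takes time at most $a_v$. A non-leaf $v$ spends at most $5n_vr_v$ outside the executions of its children. For a standard node, the ratio of duration to size is therefore at most $K^{-2}+\sum_{j\ge1}5K^{-j}\le\frac12$. A cell of stage $i$ takes at most $a_v/2+5K^2R_i\le a_v$. Stage $i$ takes at most $D_i/2+5nR_{i-1}\le D_i$. Consequently $\tau_*\le\sum_i(D_i+R_i)\le3D_1$.

\emph{Range.} For $\tau\ge0$ the total depth is at most $D_1+2\min\{\tau,\tau_*\}+1$, so $F\ge-D_1-\tau_*-1$. For $\tau<0$ we have $F\ge-D_1-1$. Since $F(0)=-D_1+\frac1{10}$, the gap is at most $4D_1$.

\emph{Depths and speeds.} During the execution of $v$, the wells descending from its initial digger have total depth in $[a_v,3a_v]$. In the Split, Transfer and Merge associated with $u$, the digger has depth between $a_u-2r_u\ge r_u$ and $3a_u+4r_u\le5a_u$, and radius between $\sqrt{a_u}$ and $\sqrt{a_v}\le r_u$. Hence
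\begin{equation}\label{eq:depth}
\mu\le5\rho^2\ \text{ for every well},\qquad \mu\ge\rho\ \text{ for the digger}.
\end{equation}
Consecutive own points of $v$ are at distance at most $3r_v/4$, and the exit of a child $u$ is within $r_u/4$ of $c_u$. So every Move of $v$ has length at most $r_v$. Thus a center or radius glides by at most the duration of its phase, and this duration is at least the radius of the well. Since $|\psi'|\le\frac32$ and $|\psi''|\le6$, every well satisfies
\begin{equation}\label{eq:speed}
\|c'\|+2|\rho'|\le3,\qquad \|c''\|+|\rho''|\le6/\rho,\qquad |\mu'|\le C\rho,\qquad|\mu''|\le C.
\end{equation}
Here we used that center and radius never change together, and that a Transfer has $\mu_0\le3a_v$ and duration $K\sqrt{a_v}$.

\emph{Nesting.} Let $u$ be any node other than stage 1. Its own points are within $r_u/4$ of $c_u$, its children have radius at most $r_u/K$, and its digger has radius at most $r_u/K^2$. By induction, all wells created during its execution are supported in the ball of radius $r_u$ about $c_u$, which is the floor of its room. In a Transfer, the digger is supported in the floor of the new well, and the new well is supported in the floor of the old room. Therefore, of any two simultaneous wells, one is supported in the floor of the other, except for the concentric pair of a Split or Merge. At any point, at most two wells have $\rho<\|y-c\|<2\rho$, and if there are two, they are concentric.

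\emph{Smoothness.} The function $F$ is $C^1$ across phase boundaries, because $\psi'(0)=\psi'(1)=0$ and the digger has the same center, radius and growth rate on both sides. The same holds at $\tau=0$, where $\beta=\beta'=0$. By \eqref{eq:speed}, on the support of a well, the first and second derivatives of $(y-c(\tau))/\rho(\tau)$ have operator norms $\mathcal O(1/\rho)$ and $\mathcal O(1/\rho^2)$. The Hessian of the well thus has norm $\mathcal O(\mu/\rho^2+|\mu'|/\rho+|\mu''|)=\mathcal O(1)$ almost everywhere. On its floor a well contributes only $\mu''$, which is nonzero for at most two wells at a time. So a bounded number of wells contribute at each point. The remaining terms of $F$ also have bounded second derivatives. Since $\nabla F$ is locally Lipschitz, it is $\ell$-Lipschitz for an absolute $\ell$.

\emph{Gradient.} Let $0\le\tau<\tau_*$, and put $Y=\sum\mu|\phi'|/\rho$, summed over the wells and evaluated at $y$. Wells with $\phi'\ne0$ are concentric, so $Y=\|\nabla_yP\|$. Let $\phi_0$ be the value of $\phi$ for the digger. Then
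\[
\partial_\tau(\tau-P)=1-2\phi_0+X+Z.
\]
The term $Z$ comes from gliding centers and radii, and $|Z|\le3Y$ by \eqref{eq:speed}. The term $X$ occurs only in a Transfer, where it equals $\lambda'\mu_0(\phi_{\rm old}-\phi_{\rm new})$. By nesting, $X\ge0$, and $X=0$ wherever $\phi_0>0$. By \eqref{eq:phi} and \eqref{eq:depth}, $|1-2\phi_0+X|\ge1-Y$. Hence $|\partial_\tau(\tau-P)|\ge1-4Y$. This gives $\|\nabla(\tau-P)\|\ge\frac15$ and $\|\nabla F\|\ge\frac1{10}$.

For $\tau\ge\tau_*$ we have $\partial_\tau F=1$ outside the support of the target. For $\tau<0$ and $\|y\|\le\sqrt{D_1}$ we have $\partial_\tau F=-1$. For $\tau<0$ and $\|y\|>\sqrt{D_1}$, the radial derivative is at least $1/(10\sqrt2)>1/15$, because $D_1+2\tau+\beta(\tau)\ge0$.
\end{proof}

\textbf{The oracle.} If $\tau$ lies in the Move of a leaf, let $h(x)$ be the gradient of the digger with respect to $x=(\tau,y)$. Otherwise let $h(x)=0$. This digger has depth at most $3K^8$ and radius $K^4$, so $\|h\|\le H:=20K^4$. For $z\sim\mathrm{Bernoulli}(p)$ define
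\begin{equation}\label{eq:oracle}
g(x,z)=\nabla F(x)-(z/p-1)\,h(x).
\end{equation}
This is unbiased, with variance at most $H^2(1-p)/p$. When $z=0$, the moving digger of a leaf contributes nothing to the response.

\subsection{Tracking the progress of an algorithm}

Fix a deterministic algorithm and bits $z_1,\dots,z_Q$. The algorithm queries \eqref{eq:oracle} at $x_1,\dots,x_Q$. The only randomness is now in the vectors $\xi,\zeta$.

Number all Moves $1,\dots,J$ in time order, and let $q_b$ be the destination of Move $b$. That Move starts at $q_{b-1}$, where $q_0=0$. Every Move lasts at least $K^6$, so $J+8\le D_1$. The digger during Move $b$ is called \emph{moving} and has \emph{index} $b$. Every other well is centered at some $q_b$ by construction, and has index $b$. Wells with the same index at the same time are concentric. Let $\cG_b$ be generated by the vectors used to define $q_1,\dots,q_b$. It determines all wells of index at most $b$.

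Query $t$ \emph{meets} a well if $x_t$ lies in its support, except that the moving digger of a leaf is never met when $z_t=0$. The response is a deterministic function of $x_t$ plus the contributions of the wells that are met. The \emph{progress} is the largest index met so far, and is initially $0$. An increase from $b$ to $b'$ is a \emph{regular step} if $b'=b+1$ and the well responsible is moving. Any other increase is a \emph{guess}, recorded as the triple $(t,b,b')$. A query in the support of the target makes the progress $J$.

Let $x_t^b$ be the $t$-th query when all wells of index greater than $b$ are omitted from the oracle. It is $\cG_b$-measurable. By induction on $t$, $x_t=x_t^b$ whenever the progress before query $t$ is at most $b$. Hence a guess $(t,b,b')$ implies the $\cG_{b'}$-measurable event
\[
E(t,b,b')=\big\{x_t^b\text{ lies in the support of a well of index }b',\text{ which is not moving if }b'=b+1\big\}.
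\]

Let $\pi_i(b)\in\{0,\dots,n+1\}$ count the own points of stage $i$ among $q_1,\dots,q_b$. A pair $(b,b')$ \emph{leaps in stage $i$} if $\pi_i(b')-\pi_i(b)\ge2$. It is \emph{long} if $\pi_1(b')-\pi_1(b)\ge n/4+1$. Let $I$ be the set of stages in which it leaps, with smallest element $i_0$ and largest element $i_1$. Define
\[
\omega(b,b')=
\begin{cases}
16/K,&I=\emptyset,\\
16R_{i_1}/R_{i_0-1},&I\ne\emptyset\text{ and the pair is not long},\\
1280R_{i_1}/D_1,&\text{the pair is long}.
\end{cases}
\]
In all cases $\omega\le16/K$.

\begin{lemma}\label{lem:guess}
Given $\cG_b$, there is one vector $\xi$ or $\zeta$, not among those generating $\cG_b$, with the following property. When all other vectors are fixed, $E(t,b,b')$ confines it to a ball of radius $\omega(b,b')$.
\end{lemma}

\begin{proof}
Given $\cG_b$, the point $x_t^b$ and its time coordinate are fixed. The wells of index $b'$ at that time have a common center, which is a linear combination of the vectors with known nonnegative coefficients. Suppose their radii are at most $\rho$, and a vector outside $\cG_b$ has coefficient at least $\alpha$. Then the event confines that vector to a ball of radius $2\rho/\alpha$.

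\emph{Case $I=\emptyset$.} Let $q_{b'}$ be an own point of $v$. A non-moving well at $q_{b'}$ has radius at most $r_v/K$. Indeed, its radius is at most $K\sqrt{a_v}$ if $q_{b'}$ is the center of a child or the exit of a stage. Otherwise $q_{b'}$ is the exit of a node $v$ with a parent $v^+$, and the radius is at most $\sqrt{a_{v^+}}=r_v/K$. The vector $\xi$ of $q_{b'}$ has coefficient $r_v/4$, which gives $2\rho/\alpha\le8/K$.

A moving well has radius $\sqrt{a_v}$ and center $(1-\lambda)q_{b'-1}+\lambda q_{b'}$, and in this case $b'\ge b+2$. Both endpoints are own points of nodes of radius at least $K\sqrt{a_v}$. Their vectors $\xi$ are outside $\cG_b$, and one of them has coefficient at least $K\sqrt{a_v}/8$. This gives $16/K$.

\emph{Case $I\ne\emptyset$.} Since $\pi_{i_1}(b')\ge1$, every well of index $b'$ has radius at most $R_{i_1}$. Let $v$ be stage $i_0$ and $s=\pi_{i_0}(b')$. Move $b'$ either leads to $q^v_s$, or lies inside cell $s$, or, when $s=n+1$, lies in a later stage. In each case the center has the form
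\[
(1-\lambda)q^v_{s-1}+\lambda q^v_s+(\text{a combination of vectors of other nodes}),\qquad\lambda\in[0,1].
\]
Since $s-1>\pi_{i_0}(b)$, both $\xi^v_{s-1}$ and $\xi^v_s$ are outside $\cG_b$. One of them has coefficient at least $R_{i_0-1}/8$, which gives $16R_{i_1}/R_{i_0-1}$.

If the pair is long, then $i_0=1$, and the range $\pi_1(b)+1,\dots,s-1$ has at least $n/4$ elements. It therefore contains a whole leg. The vector $\zeta$ of this leg is outside $\cG_b$, and has coefficient $(n/8)(R_0/4)=D_1/640$ in both $q^v_{s-1}$ and $q^v_s$. This gives $1280R_{i_1}/D_1$.
\end{proof}

Call the bits $z_1,\dots,z_Q$ \emph{sparse} if $\sum_tz_t\le D_m/(8K^{10})$.

\begin{lemma}\label{lem:cost}
Suppose the bits are sparse and the progress reaches $J$. Then the number $G$ of guesses is at least one, and
\[
\prod_{\text{guesses}}\omega(b,b')\le\Big(\frac{32}K\Big)^G\Lambda,\qquad\text{where }\ \Lambda=(80K)^{m+1}\frac{R_m}{D_1}.
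\]
\end{lemma}

\begin{proof}
If $G\ge n/8\ge\log_2D_1$, the product is at most $(16/K)^G\le(32/K)^G/D_1$, which suffices. So assume $G<n/8$.

Call a cell \emph{walked} if the index of every Move in its execution is reached by a regular step. A regular step to the Move of a leaf uses a query with $z_t=1$. Each walked cell thus uses at least $D_m/(2nK^{10})$ such queries, and each stage has at most $n/4$ walked cells.

Every other cell is \emph{touched} by a guess, meaning that one of its Moves has index in $(b,b']$. In stage $i$ a guess touches at most $\pi_i(b')-\pi_i(b)+1$ cells. Guesses that do not leap in stage $i$ therefore touch at most $2G<n/4$ of its cells. So those that do leap touch more than $n/2$. It follows that every stage has a leap, and in particular $G\ge1$. A guess that is not long touches at most $n/4+1\le n/2$ cells of stage 1. Hence stage 1 has either a long leap or two distinct leaps.

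Select $j\le m+1$ guesses that witness these facts. Each selected guess satisfies
\[
\omega\le1280\prod_{i\in I}\frac{R_i}{R_{i-1}},
\]
with an additional factor $R_0/D_1$ if it is long. Together they contribute every ratio $R_i/R_{i-1}$ at least once. They also contribute either $R_0/D_1$ or a second copy of $R_1/R_0\le R_0/D_1$. Their product is thus at most $1280^jR_m/D_1$. Each other guess contributes at most $16/K$, so the total is at most $(16/K)^G(80K)^jR_m/D_1$.
\end{proof}

\begin{lemma}\label{lem:success}
Let the vectors $\xi,\zeta$ be independent and uniform in the unit ball. If the bits are sparse and $QJ^2\le64^k$, then
\[
\PP\Big(\min_{t\le Q}\|\nabla F(x_t)\|<\tfrac1{15}\Big)\le\Lambda^k.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:F}, on this event the progress reaches $J$. Its list of guesses $(t_l,b_l,b_l')_{l\le G}$ then satisfies the bound of Lemma~\ref{lem:cost}, and $b_l'\le b_{l+1}$ for all $l<G$.

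Fix any list with these two properties. By Lemma~\ref{lem:guess} and a comparison of volumes,
\[
\PP\big(E(t_l,b_l,b_l')\mid\cG_{b_l}\big)\le\omega(b_l,b_l')^k.
\]
The events of the earlier guesses in the list are $\cG_{b_l}$-measurable. By successive conditioning, the list occurs with probability at most $\prod_l\omega(b_l,b_l')^k\le(32/K)^{Gk}\Lambda^k$. There are at most $(QJ^2)^G\le64^{Gk}$ lists of length $G$. Since $64\cdot32/K=\frac12$, the total probability is at most $\Lambda^k\sum_{G\ge1}2^{-Gk}\le\Lambda^k$.
\end{proof}

\subsection{Scaling}\label{app:scale}

Let $c_0=1/(4\cdot45^2\ell)$ and suppose $D_1\le c_0N$. With $x=Lw/(45\ell\varepsilon)$, define
\[
f(w)=\Delta+\frac{(45\varepsilon)^2\ell}{L}\big(F(x)-F(0)\big),\qquad O(w,z)=45\varepsilon\,g(x,z),\qquad \frac1p=1+\frac{\sigma^2}{(45H\varepsilon)^2}.
\]
By Lemma~\ref{lem:F} and \eqref{eq:oracle}, $(f,O)$ is an instance, and $\|\nabla f(w)\|\ge3\varepsilon$ whenever $\|\nabla F(x)\|\ge1/15$. Moreover $cS\le1/p\le S$. Put
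\begin{equation}\label{eq:T}
T=\Big\lfloor\frac{D_m}{32K^{10}p}\Big\rfloor,\qquad Q=T+1\le SD_1.
\end{equation}
The sample $z_Q$ does not affect $w_1,\dots,w_Q$, so we may set it to $0$. By Markov's inequality, the bits are sparse with probability at least $3/4$.

\section{Proof of Theorem~\ref{thm:bits}}

\begin{proof}[Proof of the lower bound]
Take $m=1+\lceil2/\gamma\rceil$, $D_1=c_0N$ and $D_m=\kappa M$, where
\[
\kappa=\Big(\frac{c_0}{16K(80K)^{m+1}}\Big)^2.
\]
Let $D_1,\dots,D_m$ be a geometric progression. The hypothesis on $B$ gives $M\ge N^{2\gamma}$, so $D_m\ge N^\gamma$ for large $N$. The common ratio $D_{i-1}/D_i$ is at most $N^{1/(m-1)}\le\sqrt{D_m}$. It is at least $K^2$, because $M\le N$ and $\kappa\le c_0K^{-2(m-1)}$. Thus \eqref{eq:D} holds. For large $N$ we have $d\ge2$, so $k\ge d/2$ and
\[
QJ^2\le(SN)^3\le8^d\le64^k.
\]
Next, $B\le d\log_2N$ and $k\ge\frac12\log_2N$ give $B/k=B/d+B/(dk)\le B/d+2$. Since $\sqrt M/N\le2^{-B/d}$,
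\[
\Lambda=(80K)^{m+1}\frac{K\sqrt{\kappa M}}{c_0N}=\frac{\sqrt M}{16N}\le\frac14\,2^{-B/k}.
\]

Draw the vectors uniformly from the unit ball, and run all $A(\theta)$ with common samples. Condition on the samples and on the seeds of the algorithms, which are independent of the vectors. If the samples are sparse, Lemma~\ref{lem:success} applies to each $\theta$. The conditional probability that some run has an iterate $w_t$ with $t\le Q$ and $\|\nabla f(w_t)\|<3\varepsilon$ is then at most $2^B\Lambda^k\le\frac14$. Sparseness is a single event common to all runs, and it fails with probability at most $\frac14$.

With probability at least $\frac12$, therefore, all these iterates have gradient norm at least $3\varepsilon$. By averaging, the same holds for some fixed choice of the vectors. Together with \eqref{eq:T}, this proves \eqref{eq:strong}. On that instance $\E\|\nabla f(w_t^{A(\theta)})\|\ge3\varepsilon/2$ for all $\theta$ and all $t\le T+1$. Hence $\cC_\varepsilon(A)\ge T+1\ge c_\gamma SM$.
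\end{proof}

\begin{proof}[Proof of the upper bounds]
SGD from the origin needs $\mathcal O(SN)$ queries, so it remains to obtain $\mathcal O(SN^24^{-B/d})$. Let $w_*$ minimize the coercive function $f(w)+\frac\varepsilon4\|w\|$. Then $\|w_*\|\le4\Delta/\varepsilon$, and the triangle inequality gives
\begin{equation}\label{eq:ek}
f(w)\ge f(w_*)-\tfrac\varepsilon4\|w-w_*\|\qquad\text{for all }w.
\end{equation}
In particular $\|\nabla f(w_*)\|\le\varepsilon/4$.

By the usual volume bound, the ball of radius $4\Delta/\varepsilon$ has an $r$-net with at most $2^B$ points, where $r=12\cdot2^{-B/d}\Delta/\varepsilon$. Let $\theta$ select a net point $u_1$ with $\|u_1-w_*\|\le r$. If $B\ge d\log_2(16N)$, then $\|\nabla f(u_1)\|\le\varepsilon/4+Lr\le\varepsilon$. This proves the last claim of the theorem.

Otherwise move to $u_1$ and run $T$ steps of SGD with step size $\eta=1/(8LS)$, producing $u_2,\dots,u_{T+1}$. Put $V^2=\frac1T\sum_{t\le T}\E\|\nabla f(u_t)\|^2$. The descent lemma gives
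\[
\tfrac12\eta TV^2\le f(u_1)-\E f(u_{T+1})+\tfrac12L\eta^2\sigma^2T.
\]
By smoothness and \eqref{eq:ek},
\[
f(u_1)-f(u_{T+1})\le\tfrac12Lr^2+\tfrac12\varepsilon r+\tfrac\varepsilon4\|u_{T+1}-u_1\|.
\]
The noise terms are martingale differences, so $\E\|u_{T+1}-u_1\|\le\eta TV+\eta\sigma\sqrt T$. Therefore
\[
\frac{V^2}2-\frac{\varepsilon V}4\le\frac{Lr^2+\varepsilon r}{2\eta T}+\frac{\varepsilon\sigma}{4\sqrt T}+\frac{L\eta\sigma^2}2.
\]
For $T=\lceil CS(1+L^2r^2/\varepsilon^2)\rceil$, each term on the right is at most $\varepsilon^2/16$, which forces $V\le\varepsilon$. A uniformly random iterate is then $\varepsilon$-stationary in expectation. Finally, $L^2r^2/\varepsilon^2=144N^24^{-B/d}$, and this is at least $1$ in the stated range of $B$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}

\begin{proof}[Proof of the lower bound]
Let $h_0=\lceil6\log_2(dS)\rceil+4$. Use Appendix~\ref{app:hard} with $m=1$ and $D_1=\min\{c_0N,\,k/h_0\}$. There are $J+8\le D_1$ vectors $\xi,\zeta$, so each can be given its own block of $h_0$ coordinates. Let it have independent uniform entries $\pm h_0^{-1/2}$ on that block and vanish elsewhere. Every resulting instance is of the form $(f_U,O_U)$, where $(f,O)$ is the instance with all signs positive.

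Two such vectors in a ball of radius $16/K$ differ in at most $(16/K)^2h_0\le h_0/10$ coordinates. A Hamming ball of radius $h_0/10$ has at most $2^{h_0/2}$ elements. Lemma~\ref{lem:guess} therefore gives $\PP(E(t,b,b'))\le2^{-h_0/2}$. For any algorithm, the probability of making a guess is at most
\[
QJ^2\,2^{-h_0/2}\le(dS)^3\,2^{-h_0/2}\le\tfrac14.
\]
By Lemma~\ref{lem:cost}, a run with sparse bits and no guess does not reach the target. So the expected gradient norm, averaged over the signs, is at least $3\varepsilon/2$ at each iterate $t\le T+1$. For a sign-symmetric algorithm this expectation is the same for every choice of signs. The single instance $(f,O)$ thus requires at least $T+1\ge cSD_1$ queries from every such algorithm.
\end{proof}

\begin{proof}[Proof of the upper bound]
SGD is sign-symmetric, which gives $\mathcal O(SN)$. For the other bound, fix $(f,O)$. We construct an algorithm that succeeds on all $2^d$ instances $(f_U,O_U)$. Conjugating it by a uniformly random sign matrix makes it sign-symmetric and preserves this guarantee.

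\emph{The algorithm.} Let $p_U(\cdot\mid w)$ be the density of the law of $O_U(w,z)$ with respect to the sum of these $2^d$ laws. Let $\chi:[0,\infty)\to[0,\infty)$ be a $C^1$ function with $0\le\chi'\le1$ that is the identity on $[0,2\Delta]$ and constant on $[3\Delta,\infty)$. In round $t$, form the probability weights
\[
\alpha_t(U)\ \propto\ \prod_{s<t}\sqrt{p_U(g_s\mid u_s)},
\]
taking them uniform if all the products vanish. Query a measurably selected minimizer $u_t$ of
\[
\sum_U\alpha_t(U)\,\chi(f_U(w))+\tfrac\varepsilon4\|w\|,
\]
and call the response $g_t$. After $T$ rounds, output a uniformly random $u_t$.

\emph{The total disagreement is small.} Let $U_*$ be the true sign matrix, and put
\[
\delta_t(U)=1-\int\sqrt{p_U(\cdot\mid u_t)\,p_{U_*}(\cdot\mid u_t)},\qquad
Z_t=\sum_U\prod_{s<t}\sqrt{\frac{p_U(g_s\mid u_s)}{p_{U_*}(g_s\mid u_s)}}.
\]
Then $Z_1=2^d$ and $Z_t\ge1$. Given the past, $Z_{t+1}/Z_t$ has mean $1-\sum_U\alpha_t(U)\delta_t(U)$. Applying Jensen's inequality to its logarithm and summing gives
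\begin{equation}\label{eq:info}
\sum_{t\le T}\E\sum_U\alpha_t(U)\delta_t(U)\le d.
\end{equation}

\emph{A large gradient forces disagreement.} Consider two laws with densities $p,p'$, variances at most $\sigma^2$, and means at distance $D>0$. Let $\delta=1-\int\sqrt{pp'}$, and let $s(g)$ be the coordinate of $g$ along the line joining the means, measured from their midpoint. By Cauchy--Schwarz,
\begin{equation}\label{eq:hell}
D^2=\Big(\int s\,(p-p')\Big)^2\le\int\big(\sqrt p-\sqrt{p'}\big)^2\cdot2\int s^2(p+p')\le\delta\,(8\sigma^2+2D^2).
\end{equation}

Comparing $u_t$ with the origin gives $\sum_U\alpha_t(U)\chi(f_U(u_t))\le\Delta$ and $\|u_t\|\le4\Delta/\varepsilon$. Hence $\chi'(f_U(u_t))=1$ on a set of weight at least $\frac12$. The probability vector $\bar\alpha(U)\propto\alpha_t(U)\chi'(f_U(u_t))$ therefore satisfies $\bar\alpha\le2\alpha_t$, and first-order optimality gives
\[
\Big\|\sum_U\bar\alpha(U)\nabla f_U(u_t)\Big\|\le\frac\varepsilon2.
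\]
A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. So on the support of $\bar\alpha$ we have $\|\nabla f_U(u_t)\|\le\Gamma:=\sqrt{6L\Delta}$.

Put $X_t=(\|\nabla f_{U_*}(u_t)\|-\varepsilon/2)_+$ and $D_U=\|\nabla f_U(u_t)-\nabla f_{U_*}(u_t)\|$. By Jensen's inequality, $\sum_U\bar\alpha(U)D_U^2\ge X_t^2$. On the support of $\bar\alpha$ we also have $D_U\le X_t+\Gamma+\varepsilon/2$. Thus \eqref{eq:hell} yields
\[
\sum_U\alpha_t(U)\delta_t(U)\ge\frac{X_t^2}{W+8X_t^2},\qquad W=16\sigma^2+8(\Gamma+\varepsilon/2)^2.
\]

\emph{Conclusion.} Let $X$ be $X_t$ at a uniformly random round. Smoothness gives $X\le\bar X:=\Gamma+4L\Delta/\varepsilon$. By \eqref{eq:info} and Cauchy--Schwarz,
\[
(\E X)^2\le\frac dT\big(W+8\,\E X^2\big)\le\frac dT\big(W+8\bar X\,\E X\big).
\]
If $\E X>\varepsilon/2$, this implies $T\le d\,(4W/\varepsilon^2+16\bar X/\varepsilon)\le Cd(S+N)$. For any larger $T$ we have $\E X\le\varepsilon/2$, so the output has expected gradient norm at most $\varepsilon$.
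\end{proof}

\end{document}
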